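# Cooperative Cuts: The Lower Bound by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jegelka and Bilmes showed that approximating a minimum $(s,t)$ cut with a monotone submodular edge cost within a factor of $n^{1/3-\epsilon}/(1+\delta)$ takes exponentially many queries. Their proofs locate the most informative query size and then apply a concentration inequality. We give a proof that needs neither step. Every oracle answer is certified by a small set of edges, and an algorithm can succeed only if the hidden optimal cut contains many edges of one certificate. A single union bound finishes the argument. It shows that a factor $\alpha$ requires $2^{\Omega(n/\alpha^2)}$ queries, even for randomized algorithms, planar graphs and matroid rank functions. This contains both the original theorem and its later strengthening to factors $o(\sqrt{n/\log n})$.

## 1 Introduction

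In a graph $G=(V,E)$ with terminals $s$ and $t$, an *$(s,t)$ cut* is a set of edges that meets every path from $s$ to $t$. The classical min-cut problem charges a cut the sum of its edge weights. Jegelka and Bilmes [5] replaced this sum by a *submodular* function $f:2^E\to\mathbb R$, that is, one with

$$f(A)+f(B)\ \ge\ f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq E.$$

All costs in this paper are also *normalized*, meaning $f(\emptyset)=0$, and *monotone*, meaning $f(A)\le f(B)$ for $A\subseteq B$.

**Problem 1 (Coop-$(s,t)$ cut).** *Given $G$, $s$, $t$ and an oracle for the values of $f$, find an $(s,t)$ cut $C$ with the smallest cost $f(C)$.*

The main hardness result of [5], Theorem 2 there, concerns approximate solutions. For fixed $\epsilon,\delta>0$, even a randomized algorithm must make exponentially many queries to reach the factor $|V|^{1/3-\epsilon}/(1+\delta)$.

### 1.1 Contributions

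We give a simpler proof of this theorem. The shortest earlier proof we know is the one in the journal version [6, Theorem 1], which excludes factors $o(\sqrt{|V|/\log |V|})$ in polynomial time. Our argument gives both statements at once.

We keep the known hard instances and change their analysis. The earlier proofs study, as a function of the query, the probability that two cost functions disagree. We instead attach a certificate to each answer before any random cut is drawn. What remains is to count subsets of the certificates. Table 1 lists the steps that this removes.

Table 1: Ingredients of the proofs.

| Step | Proofs in [5, 6] | This paper |
|---|---|---|
| Queries of arbitrary size | two monotonicity arguments, for small and for large queries, locate the worst size | one subset of the query certifies the answer |
| Probability estimate | Hoeffding [5] or Chernoff [6] inequality, then a union bound | union bound only |
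| Quality of the output | reduction to distinguishing two functions | the output is one more query |

### 1.2 Notation and query model

We write $n=|V|$ and say "cut" for "$(s,t)$ cut". An algorithm knows the graph, may choose its queries adaptively and at random, and has unlimited computation. It may return any cut, so the lower bound also applies when the output must be minimal or must be the boundary of a node set. It *achieves factor $\alpha$* if its cut costs at most $\alpha$ times the optimum.

### 1.3 Related work

The graph below is that of Jegelka and Bilmes [5]. The cost functions are the ones they use, and go back to Goemans et al. [4] and Svitkina and Fleischer [11]. Streit and Garg [10] recently adapted the same functions to a maximization problem. Following an algorithm along one run against a fixed reference function is a standard device; see Feige et al. [1] and [11, Lemma 2.1].

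Bounding a tail probability by counting subsets is also classical. It is the textbook estimate for the fullest bin when balls are thrown at random [7, Chapter 5], and Schmidt et al. [9] develop it in general. We do not claim the trade-off between factor and queries as new, since the calculation in [6] yields it after a change of parameters. Our contribution is the shorter route to it.

The report [5] separately proves NP hardness. For $(s,t)$ cuts this also follows from the special case of label cuts [12], and we do not revisit it.

### 1.4 Preliminaries about matroids

A *matroid* on $E$ is a nonempty family of subsets, called *independent*, that is closed under taking subsets and has the exchange property: if $I,J$ are independent and $|I|<|J|$, then $I$ stays independent when a suitable element of $J\setminus I$ is added. The *rank* of $Q\subseteq E$ is the largest size of an independent subset of $Q$. Rank functions are normalized, monotone and submodular [8, Section 1.3]. For example, the sets of size at most $\ell$ form the *uniform* matroid, whose rank function is $\min\{|Q|,\ell\}$.

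The only estimate we need is $\binom{ab}{b}\le a^b\,b^b/b!\le(\mathrm e a)^b$, for positive integers $a,b$.

## 2 Hardness

We first state the lower bound with integer parameters and then read off the results of [5, 6]. Everything holds for undirected and for directed graphs.

### 2.1 The lower bound for Coop-$(s,t)$ cut

**Theorem 1 (Lower bound for matroid rank costs).** *Let $a\ge1$, $b\ge2$ and $n\ge 6a^2b$ be integers. There is a simple planar graph with $n$ nodes and terminals $s,t$ that has the following property. For every randomized algorithm making at most $q$ queries, there is a matroid rank function on which the algorithm achieves factor $a$ with probability at most $(q+1)\,2^{-b}$.*

**Corollary 1 (Jegelka and Bilmes [5, 6]).** *Consider randomized algorithms for Coop-$(s,t)$ cut that succeed on every instance with probability at least a positive constant.*

1. *For fixed $\epsilon,\delta>0$, achieving factor $n^{1/3-\epsilon}/(1+\delta)$ or better requires $2^{\Omega(n^{1/3+2\epsilon})}$ queries.*
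2. *No factor $o(\sqrt{n/\log n})$ can be achieved with polynomially many queries.*

#### 2.1.1 Proof of Theorem 1

We hide a cheap cut $R$ in a matroid that differs from a uniform one only by forbidding $b$ edges of $R$ in an independent set.

**The instances.** Let $\ell=ab$, and join $s$ to $t$ by $\ell$ internally disjoint paths of $6a$ edges each. This uses $\ell(6a-1)+2\le n$ nodes; subdivide edges until there are exactly $n$. In the directed case, orient the paths towards $t$. Every cut has at least $\ell$ edges, and any set $R$ consisting of one edge from each path is a minimal cut. Given such an $R$, call $I\subseteq E$ independent if

$$|I|\le \ell\qquad\text{and}\qquad |I\cap R|<b. \tag{1}$$

This family contains $\emptyset$ and is closed under subsets. For the exchange property, let $I,J$ be independent with $|I|<|J|$. If $J\setminus I$ has an edge outside $R$, add it to $I$. Otherwise $|I\cap R|<|J\cap R|<b$, and any edge of $J\setminus I$ can be added. So (1) defines a matroid. Its rank function $f_R$ satisfies $f_R(R)=b-1$.

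**The certificates.** Fix the random bits of the algorithm, and run it on the uniform rank function $\min\{|Q|,\ell\}$. Count its output $C$ as one more query. In each of these at most $q+1$ queries $Q$, choose any subset $I_Q$ of size $\min\{|Q|,\ell\}$, the *certificate* of $Q$. Nothing in this run depends on $R$.

Suppose that $R$ contains fewer than $b$ edges of every certificate. Then each $I_Q$ satisfies (1), so $f_R(Q)=\min\{|Q|,\ell\}$ for all the queries. On input $f_R$, the algorithm therefore receives the same answers and returns the same cut $C$, at cost

$$f_R(C)=\ell=ab>a\,f_R(R).$$

Hence the algorithm achieves factor $a$ on $f_R$ only if $R$ contains $b$ edges of some certificate.

**The count.** Now draw $R$ by picking one edge from each path, uniformly and independently. Any $b$ given edges all lie in $R$ with probability at most $(6a)^{-b}$; the probability is zero if two of them share a path. Each certificate has at most $\binom{ab}{b}$ subsets of size $b$. So the algorithm achieves factor $a$ with probability at most

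$$(q+1)\binom{ab}{b}(6a)^{-b}\ \le\ (q+1)\Big(\frac{\mathrm e}{6}\Big)^{b}\ \le\ (q+1)\,2^{-b}. \tag{2}$$

This holds for every choice of the random bits, and thus on average over them. Consequently, for some fixed $R$, the success probability over the random bits obeys the same bound. $\square$

#### 2.1.2 Proof of Corollary 1

For a real factor $\alpha$ with $1\le\alpha\le\sqrt{n/48}$, apply Theorem 1 with $a=\lceil\alpha\rceil\le2\alpha$ and $b=\lfloor n/(24\alpha^2)\rfloor$. Success probability $p$ then requires

$$q+1\ \ge\ p\cdot 2^{\lfloor n/(24\alpha^2)\rfloor}.$$

If $\epsilon<1/3$, the choice $\alpha=n^{1/3-\epsilon}$ proves Part 1. If $\epsilon\ge1/3$, the factor in Part 1 is below one and cannot be achieved at all. For $\alpha=o(\sqrt{n/\log n})$, the exponent is $\omega(\log n)$, which proves Part 2. $\square$

Guarantees in expectation are covered as well, by Markov's inequality. An expected factor $\alpha$ gives factor $2\alpha$ with probability at least $1/2$. An algorithm with $q$ expected queries and success probability $p$ can be stopped after $2q/p$ queries and made to return an arbitrary cut, and it still succeeds with probability at least $p/2$.

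Part 1 also retains the quantitative content of the original proof. The exponent obtained in [5] has order $n^{3\epsilon}$, and $3\epsilon<1/3+2\epsilon$ whenever $\epsilon<1/3$.

### 2.2 Counting versus concentration

The concentration inequalities in [5, 6] treat the overlap with $R$ as a sum of independent variables. The count (2) uses less: feasible sets must have at least $\ell$ elements, and any $b$ given elements must be unlikely to lie in $R$ together. The second requirement is a *spread* condition in the sense of [2].

The same proof therefore applies when the hidden edges are dependent. As an example, take the perfect matchings of $K_{N,N}$ as the feasible sets. Let $\ell=N$ and $2\le b\le N$, and let $R$ be a uniformly random perfect matching. Any $b$ edges lie in $R$ with probability at most $(N-b)!/N!$. So $q$ queries achieve factor $N/b$ with probability at most

$$(q+1)\binom Nb\frac{(N-b)!}{N!}=\frac{q+1}{b!}.$$

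This recovers the near-linear lower bound of Goel et al. [3] for perfect matching with submodular costs.

## 3 Conclusion and open problems

The lower bound for cooperative $(s,t)$ cuts follows from the definition of matroid rank and one union bound. The argument leaves two questions unanswered.

- The hard graphs have $O(n)$ edges. Can denser graphs raise the exponent $1/2$ in Corollary 1?
- The terminals are essential, since two edges suffice to isolate any other node. What lower bound holds for the global min-cut problem with monotone submodular costs?
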